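# Learning Rationalizable Actions: Mixture Dominance and the Price of Long Eliminations

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterated elimination of dominated actions is a basic model of rational play. Wang, Kong, Bai and Jin (2023) showed that a profile surviving this process can be learned from $\widetilde O(LNA/\Delta^2)$ bandit samples. Here $N$ is the number of players, $A$ the number of actions, $\Delta$ the dominance margin and $L$ the number of elimination rounds. They conjectured that this rate is optimal, but their lower bound does not grow with $L$. We prove the conjectured lower bound for small margins and large action sets, even when $L$ is far larger than $N$. First, for every $N\ge2$ and $L\ge6$, any learner needs $\Omega(LNA/\Delta^2)$ samples once $A$ and $1/\Delta$ are large enough. Second, for $N\ge3$, the bound holds up to a factor $\log^2L$ as soon as $A\ge NL^5$ and $\Delta\le1/(8L\log_2L)$. Third, for two players, it holds up to the same factor with quasi-polynomially many actions, and up to $L^{\eta}$, for any $\eta>0$, with polynomially many. The hard games rest on an observation from multi-objective bandits: a mixture can dominate an action that none of its components dominates. We use this to hide the components one stage at a time.

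## 1 Introduction

Agents in markets and auctions often have to learn how to act from noisy payoffs. A minimal requirement is that they avoid dominated actions, then the actions that become dominated once those are removed, and so on. The surviving actions are called rationalizable (Bernheim, 1984; Pearce, 1984). Wu, Xu and Yao (2022) showed that standard no-regret algorithms can take exponentially long to reach them, and gave a polynomial algorithm.

The closest related work is Wang et al. (2023). They find a rationalizable profile with $\widetilde O(LNA/\Delta^2)$ samples by estimating $L$ successive best responses, and use it to learn rationalizable equilibria. They prove a lower bound of $\Omega(NA/\Delta^2)$ for $L\le2$, and conjecture in their Section 4 that the minimax rate is $\Theta(LNA/\Delta^2)$. We know of no published lower bound for general learners that grows with $L$. The question is sharpest when $L\gg N$, since the same player must then be forced to search its whole action set many times.

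Our starting point is the policy-level view of Elahi, Ghasemi and Kocaoglu (2026). In multi-objective causal bandits, they eliminate an arm when a convex combination of other arms beats it on every objective, and they show that pairwise comparisons miss such arms. If each opponent profile is read as one objective, their elimination gap becomes the margin $\Delta$. Dominance by mixed strategies is classical in games. What we take from their work is that its difference from pairwise dominance governs what a learner can detect. We build games in which a visible action is dominated only by a mixture of many hidden actions, so that finding one component does not reveal the later ones.

Our results are as follows.

- For every number of players, we prove the lower bound $\Omega(LNA/\Delta^2)$, with an absolute constant, for all sufficiently large $A$ and $1/\Delta$ (Theorem 1).
- For three or more players, we show that the minimax rate is $\widetilde\Theta(LNA/\Delta^2)$ already when $A/N$ and $1/\Delta$ are polynomial in $L$ (Theorem 2).
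- For two players, we prove a trade-off between the number of actions and the exponent of $L$. It gives the rate $\widetilde\Theta(LA/\Delta^2)$ with $L^{O(\log L)}$ actions (Theorem 3).

Several ingredients have precedents. Hiding one slightly better action is the usual device in bandit lower bounds (Auer et al., 2002). Hidden paths underlie query lower bounds for fixed points and Nash equilibria (Hirsch et al., 1989; Babichenko, 2016), although those bounds do not transfer to the easier task studied here. Trees over time intervals appear in swap-regret lower bounds (Dagan et al., 2024; Peng and Rubinstein, 2024).

## 2 Preliminaries and Problem Setup

Each of $N$ players has a set $\mathcal A_i$ of $A$ actions and a mean payoff $u_i:\prod_j\mathcal A_j\to[0,1]$. Let $\mathcal S(\mathcal A_i)$ be the set of distributions on $\mathcal A_i$. The elimination gap of $a\in\mathcal A_i$ against a set $B$ of opponent profiles is

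$$
\max_{x\in\mathcal S(\mathcal A_i)}\ \min_{b\in B}\ \big(u_i(x,b)-u_i(a,b)\big).
$$

Following Wang et al. (2023), set $E_0=\emptyset$, and let $E_l$ contain every action whose gap is at least $\Delta$ against the opponent profiles avoiding $E_{l-1}$. The mixture $x$ may use any action. The sets $E_l$ increase, and the **elimination length** is the first $l$ with $E_{l+1}=E_l$. Actions that are never eliminated are **$\Delta$-rationalizable**. Every player has one, because a best response to a surviving profile survives the next round.

A learner adaptively selects action profiles and observes, for every player, a payoff in $[0,1]$ with the correct mean. It controls all players, so our lower bounds also cover decentralized learners. It must output a $\Delta$-rationalizable profile with probability at least $0.9$ in every game of elimination length at most $L$. Let $T^*=T^*(N,A,L,\Delta)$ be the smallest worst-case expected number of samples of such a learner.

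Wang et al. prove $T^*\le LNA\lceil16\ln(10LNA)/\Delta^2\rceil$. Their argument only needs $LN$ responses that are each within $\Delta/2$ of the best. Median elimination finds one with failure probability $\delta$ from $O(A\log(1/\delta)/\Delta^2)$ samples (Even-Dar et al., 2006). Hence

$$
T^*=O\big(LNA\log(LN)/\Delta^2\big).\tag{1}
$$

We describe games by **scores** $g_i\in[0,1/(4\Delta)]$ and set $u_i=\frac14+2\Delta g_i$. Observations are independent Bernoulli variables. A score advantage of $1/2$ is then a payoff advantage of $\Delta$. We write $g(\mathbf a)=(g_1(\mathbf a),\dots,g_N(\mathbf a))$, and $\kappa>0$ denotes an absolute constant.

## 3 Dominance by Hidden Mixtures

Consider $m\ge2$ opponent profiles and a default action that scores $1$ on each. Suppose the $t$-th of $m$ hidden actions scores $3m/2$ on the $t$-th profile and $0$ elsewhere. No hidden action dominates the default, but their uniform mixture does, with gap $1/2$.

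This distinction matters for learning. Once found, a single dominating action could serve as a detector for all $m$ profiles. A component of the mixture detects only its own profile.

**The skeleton.** Fix integers $m\ge2$ and $D\ge1$, and put $K=D+3$. The actions of each player are publicly divided into a **default** $o$, a **pool** of at least $A/2$ actions, and some **guards**. A score is a base value plus a nonnegative bonus. The base value is $D+1$ for $o$, is $D$ in the pool, and lies in $[0,D-1]$ for guards. Bonuses are zero unless specified.

Independently for each player, draw distinct pool actions $c_0,\dots,c_{m-1}$ uniformly at random. Also draw independent uniform **leaders** $j_0,\dots,j_{m-2}\in[N]$. We call $c_t$ a **key of rank $t$**, and $o$ a key of rank $0$. In Section 5 some guards will also be keys.

An opponent profile consisting entirely of keys is **level at $t$** if all their ranks equal $t$. It is **split at $t$** if their ranks are not all equal and the largest is $t$. The skeleton has two rules.

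- **(R1)** At a profile level at $t$, the action $c_t$ gets bonus $K$. If $t\le m-2$, the action $c_{t+1}$ of player $j_t$ gets bonus $2K$. We call the latter bonus the **needle** of stage $t$.
- **(R2)** At a profile split at $t$, the action $c_t$ gets bonus $mK$.

Thus players follow their most advanced opponent. When everyone plays $c_t$, the only profitable deviation is the needle, hidden among $\Theta(NA)$ candidates. Two mixtures drive the elimination.

**Lemma 1.** *Fix a player and an opponent profile.*

*(a) For any action $r$, the mixture $\frac12r+\frac12\mathrm{Unif}\{c_0,\dots,c_{m-1}\}$ outscores $o$ by at least $1/2$ if $r$ has bonus at least $K$, or if some $c_t$ has bonus at least $mK$.*

*(b) The mixture $\frac12o+\frac12c_{t+1}$ outscores $c_t$ by at least $1/2$ if the bonus of $c_{t+1}$ is at least twice that of $c_t$.*

Large bonuses at level profiles would require a large needle, which is easy to detect. Part (a) therefore calls for one guard $r$ with a small bonus at every level profile. Our three constructions differ in how they hide this guard.

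No single such game is hard, since a learner that guesses the solution can check it with $\widetilde O(NA/\Delta^2)$ samples. We instead use a random game and add up the costs of its stages.

**Lemma 2.** *Let $g$ be a random game of elimination length at most $L$, drawn from a finite family. For $t=0,\dots,n-1$, let $Z_t$ be a random variable that determines a reference game $g^t$ and a set $H_t$ of profiles. Let all scores lie in $[0,1/(4\Delta)]$. Suppose that the sets $H_t$ are always pairwise disjoint, and that for every $t$ and every fixed profile $\mathbf a$,*

$$
\mathbb E\big[\|g(\mathbf a)-g^t(\mathbf a)\|_2^2\,\big|\,Z_t\big]\le\alpha\,\mathbb 1\{\mathbf a\in H_t\}+\frac{\alpha}{n},\tag{2}
$$

$$
\mathbb P(\mathbf a\text{ is }\Delta\text{-rationalizable in }g\mid Z_t)\le0.1.\tag{3}
$$

*Then $T^*\ge n/(600\,\alpha\Delta^2)$.*

Here $Z_t$ reveals the first $t$ stages. Condition (2) says that samples outside $H_t$ carry very little further information. The lemma does not assume that the learner visits the stages in order.

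## 4 The Conjectured Lower Bound for Any Number of Players

Take the skeleton with $D=1$, so $K=4$. The guards of each player are the strings in $[J]^{m-1}$, for a large integer $J$. Draw one uniform string $\sigma\in[J]^{m-1}$, shared by all players. The rank of a guard is the length of its longest common prefix with $\sigma$. Guards are not keys in this construction. We add two rules.

- **(S1)** At a profile level at $t$, every guard of rank at least $t$ gets bonus $K$.
- **(S2)** For $1\le s\le m-1$, the action $c_s$ gets bonus $2^smK$ if some opponent plays a guard of rank at least $s$.

The guard $\sigma$ plays the role of $r$ in Lemma 1, and each stage exposes only one more of its symbols.

**Theorem 1.** *For all $N\ge2$ and $L\ge6$ there is $A_0=\exp(O(L^2+L\log N))$ such that, for all $A\ge A_0$ and $\Delta\le2^{-L-1}$,*

$$
T^*\ge\kappa\,\frac{LNA}{\Delta^2}.
$$

This is the conjectured order, and it matches (1) up to the factor $\log(LN)$. Because $A$ is exponential in $L$, however, it leaves open whether $L$ could be replaced by a power of $\log A$. The next two sections rule this out.

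## 5 Polynomially Many Actions with Three or More Players

Let $N\ge3$ and $m=2^D$. Arrange the dyadic intervals of $\{0,\dots,m-1\}$ in a binary tree whose root has depth $0$. Write $I^-$ and $I^+$ for the left and right halves of a non-singleton interval $I$.

For each such $I$, every player has a block $B_I$ of $\lfloor A/(2m)\rfloor$ guards with base value $\operatorname{depth}(I)$. Independently for each player and block, draw a uniform guard $r_I\in B_I$, and make it a key of rank $\min I^+$. For singletons, write $r_{\{t\}}=c_t$. We add one rule to (R1) and (R2).

- **(T)** At a profile level at $t$, every guard in $B_I$ gets bonus $K$ if $t\in I^-$. If $t\in I^+$, only $r_I$ gets it.

So $r_I$ has a bonus throughout $I$, but stands out from its block only in the right half. The other members of the block are dominated from the outset by $r_{I^-}$. After $r_I$ is found, using it to detect a later stage requires guessing keys of at least two opponents at once. This is where $N\ge3$ is used.

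**Theorem 2.** *Let $N\ge3$, $L\ge5$, $A\ge NL^5$ and $\Delta\le1/(8L\log_2L)$. Then*

$$
T^*\ge\kappa\,\frac{LNA}{\Delta^2\log^2L}.
$$

Mixtures are essential in these games when $m\ge4$. For $t\ge1$, the action $c_t$ is the unique best response to a split profile made of defaults and keys $c_t$. No single action beats $o$ at such profiles for both $t=1$ and $t=2$. Pairwise elimination therefore never removes $o,c_1,\dots,c_{m-1}$, whereas elimination by mixtures leaves only $c_{m-1}$.

## 6 Two-Player Games

With one opponent, a discovered guard could be used to scan for later keys. We prevent this by making all guard payoffs public and hiding which opponent actions matter.

Take a full binary tree with leaves $0,\dots,m-1$ from left to right, depth at most $D$, and at most $k$ right turns on each root-to-leaf path. An internal node $v$ has children $v^-$ and $v^+$. For $1\le t\le m-1$, let $v(t)$ be the internal node whose right subtree starts at leaf $t$. Every internal node arises from exactly one $t$.

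Draw an independent uniform symbol $\sigma_v\in[J]=\{1,\dots,J\}$ for each internal node. Give the root the empty **address**, and define the other addresses by concatenation:

$$
w(v^-)=w(v)\,0,\qquad w(v^+)=w(v)\,\sigma_v.
$$

Let $W(v)$ be the set of possible values of $w(v)$. It has at most $J^k$ elements, and the pattern of zero and nonzero symbols in any of them identifies $v$. Write $\lambda_t$ for the address of leaf $t$. The address $\lambda_0$ is deterministic.

**Player 1** has a default, a pool and hidden actions $c_0,\dots,c_{m-1}$, with base values as in the skeleton. For each internal node $v$, the strings in $W(v^+)$ are guards with base value $\operatorname{depth}(v)$. Put $r_v=w(v^+)$ for internal nodes and $r_t=c_t$ for leaves.

**Player 2** has the **labels** $\bigcup_tW(t)$, and its remaining actions form a pool. Draw distinct pool actions $e_1,\dots,e_{m-1}$ uniformly and independently of everything else. The base value is $1$ for $\lambda_0$ and $0$ otherwise.

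The following rules replace (R1) and (R2).

- **(P1)** A guard $wj$, with last symbol $j$, gets bonus $K$ against every label with prefix $w0$ or $wj$.
- **(P2)** The action $c_t$ gets bonus $K$ against $\lambda_t$. For $t\ge1$, the action $c_{t-1}$ gets bonus $mK$ against $e_t$.
- **(P3)** For $t\ge1$, the action $e_t$ gets bonus $4m$ against $r_{v(t)}$, and $\lambda_t$ gets bonus $4m$ against $c_{t-1}$. The label $\lambda_{m-1}$ also gets bonus $4m$ against $c_{m-1}$.

**Theorem 3.** *Let $N=2$ and $L\ge8$, and let $k\ge1$ be an integer. If $A\ge L^{4k+1}$ and $\Delta\le1/(10kL^{1+1/k})$, then*

$$
T^*\ge\kappa\,\frac{L^{1-2/k}A}{k^2\Delta^2}.
$$

*In particular, $k=\lceil\log_2L\rceil$ gives $T^*=\Omega\big(LA/(\Delta^2\log^2L)\big)$.*

**Corollary 1.** *Under the conditions of Theorem 2, or of Theorem 3 with $k=\lceil\log_2L\rceil$, the minimax rate is $LNA/\Delta^2$ up to factors polylogarithmic in $L$ and $N$. The lower bounds also hold for learning any distribution supported on $\Delta$-rationalizable profiles.*

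Wang et al. (2023) learn a rationalizable $\epsilon$-coarse correlated equilibrium with $\widetilde O(LNA/\Delta^2+NA/\epsilon^2)$ samples. In the ranges of Corollary 1, the first term is thus necessary, and the whole bound is optimal up to logarithms when $\epsilon\ge\Delta/\sqrt L$.

## 7 Conclusion

For every number of players, each round of iterated elimination can force a fresh search through all actions. This proves the conjectured lower bound of Wang et al. for small margins and large action sets, and shows that iterated best response is optimal there up to logarithmic factors. We do not determine those factors exactly. We also make no claim that the conjectured rate holds when $\Delta$ is much larger than $1/L$ or when $A$ is below the stated thresholds.

## A Technical Appendices

Below, "dominates" means "outscores by at least $1/2$ at every surviving opponent profile". To bound the elimination length by $l$, it suffices to show that each player has at most one action left after round $l$.

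### A.1 Proof of Lemma 1

In either case of (a), the mixture has expected base value at least $D/2$ and expected bonus at least $K/2$. Its score is at least $D+3/2$, while $o$ scores $D+1$.

In (b), the mixture has expected base value $D+1/2$, against $D$ for $c_t$. Its expected bonus is at least that of $c_t$. ∎

### A.2 Proof of Lemma 2

Fix a correct learner whose worst-case expected number of samples is $T<\infty$, and run it on the random game.

*Step 1: Truncation.* Since the sets $H_t$ are disjoint, there is a fixed $t$ for which the expected number of samples in $H_t$ is at most $T/n$. Define a modified learner that is told $Z_t$. It imitates the original learner, but aborts before exceeding either $8T$ samples in total or $8T/n$ samples in $H_t$. By Markov's inequality it aborts with probability at most $1/4$. It therefore outputs a $\Delta$-rationalizable profile of $g$ with probability at least $0.65$.

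*Step 2: The reference experiment.* Let $P$ be the joint law of $g$, $Z_t$ and the modified learner's transcript, including its output. Let $Q$ be the corresponding law when observations are drawn from $g^t$. Under $Q$, the transcript is conditionally independent of $g$ given $Z_t$. By (3), the output is then $\Delta$-rationalizable in $g$ with probability at most $0.1$. Pinsker's inequality gives

$$
\mathrm{KL}(Q\|P)\ge2(0.55)^2=0.605.
$$

*Step 3: Bounding the divergence.* For $p,q\in[1/4,3/4]$, we have $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(q))\le\frac{16}3(p-q)^2$. Let $\mathbf a_1,\mathbf a_2,\dots$ be the sampled profiles. The chain rule yields

$$
\mathrm{KL}(Q\|P)\le\frac{64\Delta^2}{3}\,\mathbb E_Q\sum_h\|g(\mathbf a_h)-g^t(\mathbf a_h)\|_2^2 .
$$

By conditional independence, we may condition on $Z_t$ and the transcript and apply (2) to each term. The two sample limits then give

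$$
\mathrm{KL}(Q\|P)\le\frac{64\Delta^2}3\Big(\alpha\cdot\frac{8T}n+\frac\alpha n\cdot8T\Big)=\frac{1024\,\alpha\Delta^2T}{3n}.
$$

Comparing with Step 2 gives $T\ge n/(600\,\alpha\Delta^2)$. ∎

### A.3 Common Setup for Theorems 1 and 2

We apply Lemma 2 with $n=m-1$. In both constructions, $A\ge\max\{8m,40\}$.

Let $Z_t$ reveal every player's keys of each rank at most $t$, and the leaders $j_0,\dots,j_{t-1}$. For Theorem 1 it also reveals $\sigma_1,\dots,\sigma_t$. Call a key **future** if its rank exceeds $t$. For $s\le t$, the variable $Z_t$ determines whether a profile is level or split at $s$.

Let $H_t$ consist of the profiles in which one player's action is not a key of rank at most $t$, while that player's opponents are level at $t$. This set is determined by $Z_t$. A profile in $H_t$ contains a key of rank $t$, and a profile in $H_{t'}$ with $t'>t$ contains none. Hence these sets are disjoint.

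Given $Z_t$, each $c_s$ with $s>t$ is uniform on at least $A/2-m\ge A/4$ actions. This has three consequences.

1. A fixed pool action is a future key with probability at most $p:=4m/A\le1/2$.
2. If only $c_{m-1}$ survives for each player, then (3) holds, because $4/A\le0.1$.
3. The needle of stage $t$ can be paid at $\mathbf a$ only if $\mathbf a\in H_t$. The exceptional player must also be $j_t$ and play $c_{t+1}$, which has probability at most $4/(NA)$.

Deleting that needle therefore contributes at most $\alpha\,\mathbb 1\{\mathbf a\in H_t\}$ to the left side of (2), where

$$
\alpha=\frac{16K^2}{NA}.\tag{4}
$$

In both constructions, a player receives at most one bonus at any profile. It remains to analyze the elimination and to bound the contribution of all other deleted bonuses by $\alpha/m$.

### A.4 Proof of Theorem 1

Set

$$
m=\lfloor L/3\rfloor,\qquad S=m2^{m+2},\qquad J=N^4m^2S^2,\qquad A_0=4mJ^{m-1}.
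$$

The pool has $A-1-J^{m-1}\ge A/2$ actions. All scores are at most $S$. Since $4S\le2^{3m+1}\le1/\Delta$, they lie in the required range.

*Step 1: The first two rounds.* In round 1, $o$ dominates every pool action that is not a key. A guard of rank $0$ has a bonus only at profiles level at $0$, where $c_0$ has the same bonus. So $c_0$ dominates it.

Every remaining opponent profile is level, is split, or contains a guard of rank at least $1$. In the first case $\sigma$ has bonus $K$. In the other cases some $c_s$ has bonus at least $mK$. Lemma 1(a), with $r=\sigma$, removes $o$ by round 2.

*Step 2: Three rounds per stage.* We claim that after round $3t+2$, only guards and actions $c_s$ of rank at least $t$ survive. Step 1 is the case $t=0$. Assume the claim for $t$. A surviving profile can then be level only at $s\ge t$, and split only at $s>t$.

A guard of rank $t$ now has a bonus only at profiles level at $t$. Hence $c_t$ dominates it, and it is removed by round $3t+3$.

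Suppose $t\le m-2$. From now on, $c_t$ has a bonus only at profiles level at $t$ or through (S2). In the latter case the opponent's guard has rank at least $t+1$, so $c_{t+1}$ gets twice as much. For the leader $j_t$, the needle gives $c_{t+1}$ twice as much in the former case too. Lemma 1(b) removes the leader's $c_t$ by round $3t+4$.

The other players then face no profile level at $t$. Lemma 1(b) removes their $c_t$ by round $3t+5$, which proves the claim for $t+1$.

For $t=m-1$, the last guards are removed by round $3m\le L$. Only $c_{m-1}$ remains.

*Step 3: Reference games.* Obtain $g^t$ from $g$ by deleting:

- the needle of stage $t$;
- all bonuses at profiles level or split at some $s>t$;
- the bonuses (S2) with $s>t$.

The remaining bonuses are determined by $Z_t$. In particular, for $s\le t$, whether a guard has rank at least $s$ depends only on $\sigma_1,\dots,\sigma_t$.

Consider a deleted bonus other than the needle. If it is of the second kind, an opponent plays a future key, and the recipient plays a future key or a guard of rank above $t$. If it is of the third kind, the recipient plays a future key and an opponent plays a guard of rank above $t$.

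Given $Z_t$, a fixed guard has rank above $t$ with probability at most $1/J$. The keys of different players and the string $\sigma$ are conditionally independent. Since $p\le1/J$, the probability that any such bonus is paid at a fixed profile is at most

$$
N^2p^2+\frac{N^2p}{J}\le\frac{8N^2m}{AJ}.
$$

The squared norm of the score difference is at most $NS^2$. These bonuses therefore contribute at most

$$
\frac{8N^3mS^2}{AJ}=\frac8{NAm}\le\frac\alpha m .
$$

Lemma 2 applies with $\alpha=256/(NA)$ and $n=m-1\ge L/8$. ∎

### A.5 Proof of Theorem 2

Let $m=2^D$ be the largest power of two with $2m+1\le L$. Then $m\ge2$, $L/4\le m\le L/2$, and $K\le2\log_2L$. The default and the $m-1$ blocks use at most $A/2$ actions. All scores are at most $(m+1)K\le2L\log_2L\le1/(4\Delta)$.

By (R1) and (T), the action $r_I$ has bonus $K$ at every profile level at some $t\in I$. This includes singletons $I$. If $I$ is not a singleton, $r_I$ has no other bonus.

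*Step 1: The first two rounds.* In round 1, $o$ dominates the pool actions that are not keys. A guard in $B_I\setminus\{r_I\}$ has a bonus only at profiles level at some $t\in I^-$. The action $r_{I^-}$ has the same bonus there, and its base value is larger by $1$. So it dominates that guard.

Only keys remain, so every surviving profile is level or split. Lemma 1(a), applied with the key of the root interval, removes $o$ by round 2.

*Step 2: Two rounds per stage.* We claim that after round $2t+2$, only keys other than $o$ of rank at least $t$ survive. Step 1 is the case $t=0$. Assume the claim for $t$. Surviving profiles are then level at some $s\ge t$ or split at some $s>t$.

If a guard $r_I$ has rank $t$, then $I\cap\{t,\dots,m-1\}=I^+$. Hence $r_{I^+}$ dominates it, and it is removed by round $2t+3$.

Suppose $t\le m-2$. The action $c_t$ now has a bonus only at profiles level at $t$. By the needle and Lemma 1(b), the leader's $c_t$ is also removed by round $2t+3$. The leader then has no key of rank $t$, so the other players face no profile level at $t$. Their $c_t$ is dominated by $o$ and is removed by round $2t+4$. This proves the claim for $t+1$.

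For $t=m-1$, the last guards are removed by round $2m+1\le L$. Only $c_{m-1}$ remains.

*Step 3: Reference games.* Obtain $g^t$ by deleting the needle of stage $t$ and all bonuses at profiles level or split at some $s>t$. This game is determined by $Z_t$. Indeed, rule (T) singles out $r_I$ at level $s\le t$ only if $s\in I^+$, and then $r_I$ has rank at most $t$.

Fix a profile $\mathbf a$ and condition on $Z_t$. A fixed guard is a future key with probability at most $1/\lfloor A/(2m)\rfloor\le p$. Thus each coordinate of $\mathbf a$ is a future key with probability at most $p$, independently across players. Besides the needle of stage $t$, there are two kinds of deleted bonus.

- *The opponents are level at $s>t$.* All $N-1$ of them play future keys, and the bonus is at most $2K$. Summed over players, the contribution is at most $4K^2Np^{N-1}\le12K^2p^2$, since $N\ge3$ and $p\le1/2$.
- *The opponents are split at $s>t$ and the recipient plays $c_s$.* Let $q$ be the number of coordinates of $\mathbf a$ that are not keys of rank at most $t$. This number is determined by $Z_t$. The event requires $q\ge2$, that the recipient is one of these $q$ players, and that all $q$ play future keys. The contribution is at most $qp^qm^2K^2\le2p^2m^2K^2$.

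Since $m\ge2$ and $A\ge NL^5\ge5Nm^5$, the total is at most

$$
5m^2K^2p^2=\frac{80m^4K^2}{A^2}\le\frac{16K^2}{NAm}=\frac\alpha m .
$$

Lemma 2 and (4) give $T^*\ge(m-1)NA/(9600K^2\Delta^2)$. Finally, $m-1\ge L/8$ and $K\le2\log_2L$. ∎

### A.6 Proof of Theorem 3

Set

$$
m=\lfloor L/4\rfloor,\qquad D=k\lceil m^{1/k}\rceil,\qquad K=D+3,\qquad J=8m^4.
$$

*Step 1: The construction exists.* There are $\binom Dk\ge(D/k)^k\ge m$ binary strings of length $D$ with exactly $k$ ones. Take the prefix tree of any $m$ of them, with ones as right turns, and contract the nodes that have one child. This gives the required tree.

Since $A\ge L^{4k+1}\ge4mJ^k$, both pools have at least $A/2$ actions, and $4/A\le1/J$. Also $4\le K\le5kL^{1/k}$. All scores are therefore at most $(m+1)K\le LK/2\le1/(4\Delta)$.

*Step 2: The first three rounds.* In round 1, $\lambda_0$ dominates every action of player 2 other than the $\lambda_t$ and $e_t$.

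A string in $W(v)$ is a prefix of $\lambda_t$ exactly when it equals $w(v)$ and leaf $t$ lies in the subtree of $v$. Hence, against surviving actions, a guard $r_v$ has a bonus exactly at the labels $\lambda_t$ with $t$ in the subtree of $v$. Any other guard in $W(v^+)$ can have a bonus only when $t$ lies in the subtree of $v^-$. Such a guard is dominated by $r_{v^-}$, which has bonus $K$ there and a base value larger by at least $1$.

The default dominates player 1's pool actions other than the $c_t$. The default is itself dominated by Lemma 1(a), because the root guard has bonus $K$ against every $\lambda_t$, and $c_{t-1}$ has bonus $mK$ against $e_t$. After round 2, player 1 has only the actions $r_v$ and $c_t$ left.

Each of these gives bonus $4m$ to one of the $2(m-1)$ actions $\lambda_t,e_t$ with $t\ge1$. The uniform mixture of those actions scores at least $2$, so $\lambda_0$ is removed by round 3.

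*Step 3: Four rounds per stage.* Let $1\le t\le m-1$, and suppose that $\lambda_0,\dots,\lambda_{t-1}$ have been removed. The next four rounds remove the following actions in order.

1. The guard $r_{v(t)}$ is dominated by $r_{v(t)^+}$, since all labels of its left subtree are gone.
2. The action $e_t$ then has no bonus and is dominated by $\lambda_0$.
3. The action $c_{t-1}$ then has no bonus and is dominated by $o$.
4. If $t<m-1$, the label $\lambda_t$ then has no bonus and is dominated by $\lambda_0$.

After at most $3+4(m-1)\le L$ rounds, only $(c_{m-1},\lambda_{m-1})$ remains.

*Step 4: Reference games.* For $0\le t\le m-2$, let $Z_t$ reveal $\sigma_{v(s)}$, $e_s$ and $c_{s-1}$ for $1\le s\le t$. Every right turn on the path to leaf $s$ occurs at a node $v(s')$ with $s'\le s$. So $Z_t$ determines $\lambda_0,\dots,\lambda_t$. It also determines $r_{v(s)}$ for $s\le t$, as this string is a prefix of $\lambda_s$.

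Let $H_t$ be the set of profiles in which player 2 plays $\lambda_t$. These sets are disjoint. Obtain $g^t$ by deleting the bonuses (P2) and (P3) at the profile $(c_t,\lambda_t)$ and at the profiles

$$
(c_s,\lambda_s),\quad(c_{s-1},\lambda_s),\quad(c_{s-1},e_s),\quad(r_{v(s)},e_s),\qquad s>t.\tag{5}
$$

Rule (P1) involves no randomness, so $g^t$ is determined by $Z_t$.

Condition on $Z_t$ and let $s>t$. Each of $c_{s-1}$, $c_s$ and $e_s$ takes any given value with probability at most $4/A$. Each of $\lambda_s$ and $r_{v(s)}$ contains the unrevealed symbol $\sigma_{v(s)}$ at a fixed position, and so takes any given value with probability at most $1/J$. The $c$'s, the $e$'s and the symbols are three independent families. A fixed profile therefore equals a given entry of (5) with probability at most $4/(AJ)$.

The list (5) has at most $4m$ entries. At each of them, both scores change by at most $mK$. Their contribution to the left side of (2) is at most

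$$
4m\cdot\frac4{AJ}\cdot2m^2K^2=\frac{4K^2}{Am}.
$$

The profile $(c_t,\lambda_t)$ contributes at most $(4K^2/A)\,\mathbb 1\{\mathbf a\in H_t\}$. Thus (2) holds with $\alpha=4K^2/A$ and $n=m-1$. Condition (3) holds because $c_{m-1}$ takes any given value with probability at most $4/A\le0.1$.

Lemma 2 gives $T^*\ge(m-1)A/(2400K^2\Delta^2)$. The theorem follows from $m-1\ge L/11$ and $K\le5kL^{1/k}$. For $k=\lceil\log_2L\rceil$, we have $L^{1/k}\le2$. ∎

### A.7 Proof of Corollary 1

The first statement combines (1) with Theorems 2 and 3. For the second, run a learner that outputs such a distribution and draw one profile from it. This produces a $\Delta$-rationalizable profile with no further samples. ∎
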